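# Cantor sets of angles and a sharp regularity threshold in the generalized Pauli problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a function from the moduli of its fractional Fourier transforms $\mathcal F_\alpha$. Andreys and Jaming showed that finitely many angles with rational cotangent never suffice, and Fang and Hou extended this to all finite sets. We show that uncountably many angles may not suffice either: every finite set lies in a Cantor set of positive Hausdorff dimension that is not informationally complete with respect to pure states. We also find the critical regularity for this phenomenon. On a suitable Cantor set there is a counterexample with $f,\hat f,g,\hat g\in H^\sigma$ for all $\sigma<1/2$, whereas for $\sigma>1/2$ every uncountable set of angles gives uniqueness.

*Keywords:* Fractional Fourier Transform; Phase Retrieval; Pauli problem; Hausdorff dimension.

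## I. Introduction

In optics and in quantum mechanics, a measurement usually records the intensity of a wave and loses its phase. Pauli's problem asks whether $|f|$ and $|\hat f|$ determine $f$ up to a constant. They do not, and it is natural to add the intensities of the Fractional Fourier Transforms. These are the unitary operators on $L^2(\mathbb R)$ given by
$$\mathcal F_\alpha h_k=e^{-ik\alpha}h_k,$$
where $(h_k)$ is the Hermite basis with $h_0=2^{1/4}e^{-\pi x^2}$. The Fourier transform is $\mathcal F=\mathcal F_{\pi/2}$. Since $\mathcal F_\pi$ is a reflection, sets of angles are taken modulo $\pi$.

**Generalized Pauli Problem.** *For which sets $\mathcal A$ does the condition*
$$|\mathcal F_\alpha f|=|\mathcal F_\alpha g|\qquad\text{for all }\alpha\in\mathcal A\tag{1}$$
*force $g=cf$ with $|c|=1$?*

In quantum mechanics, $|\mathcal F_\alpha f|^2$ is the density of the observable $Q_\alpha=Q\cos\alpha+P\sin\alpha$ in the pure state $f$, where $Q=x$ and $P=(2\pi i)^{-1}\partial_x$. Such a set $\mathcal A$ is therefore called *informationally complete with respect to pure states* (ICPS).

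The problem was studied by Jaming [Ja]. Carmeli, Heinosaari, Schultz and Toigo [CHST] proved that no triple and no finite subset of $\pi\mathbb Q$ is ICPS. Call an angle *rational* if $\cot\alpha\in\mathbb Q\cup\{\infty\}$. Andreys and Jaming [AJ], following Janssen [Jn], used the Zak transform to rule out finite sets of angles with rational cotangent. Recently Fang and Hou [FH] ruled out all finite sets. In the other direction, dense sets are ICPS [KLP], and so are intervals, by a theorem of Pineau, Ramos and Taylor [PRT]. To our knowledge, no uncountable set was known to fail.

We measure regularity in the Shubin spaces $\Sigma^\sigma=\{f: f,\hat f\in H^\sigma(\mathbb R)\}$, with norm
$$\|f\|_{(\sigma)}^2=\sum_k(1+k)^\sigma|\langle f,h_k\rangle|^2 .$$

**Main Theorem.**

1. *There is an absolute constant $d>0$ such that every finite set of angles is contained in a Cantor set $\mathcal A$ of Hausdorff dimension at least $d$ for which (1) has an orthonormal solution $f,g\in L^2(\mathbb R)$.*
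2. *Every finite set of rational angles is contained in a Cantor set $\mathcal A$ for which (1) has an orthonormal solution $f,g\in\bigcap_{0\le\sigma<1/2}\Sigma^\sigma$.*
3. *If $\sigma>1/2$ and $f,g\in\Sigma^\sigma$ satisfy (1) for an uncountable set $\mathcal A$, then $g=cf$ with $|c|=1$.*

The counterexamples come from iterations in the spirit of Nash [Na], during which the set of angles grows. For part 1 we use the chirped square-wave correction of [FH]. We modify it to treat many angles at once, with bounds that are polynomial in their number, their separation and the accuracy.

Part 2 needs a different correction. An error of size $\delta$, at an angle lying at distance $\delta$ from the others, is removed by a perturbation of size about $\sqrt\delta$ and frequency about $1/\delta$, while the other intensities are preserved to all orders. The cost in $\Sigma^\sigma$ is about $\delta^{1/2-\sigma}$. One ingredient is the commutation of time-frequency shifts that underlies the Zak transform constructions of [Jn, AJ].

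Part 3 starts from the continuity equation and the exterior product used in [PRT]. We then show that two independent states can be proportional on a fixed interval at only finitely many angles.

Section II proves part 1 and Section III proves parts 2 and 3. Two auxiliary lemmas are proved in the Appendix.

## II. A Cantor set of positive dimension

### A. Hermite functions and the Fractional Fourier Transform

We write $\|\cdot\|$ for the $L^2$ norm and $\mathbb T=\mathbb R/\mathbb Z$. Throughout, $K$ is a large integer. A quantity is *negligible* if it is $O(K^{-M})$ for every $M$. Let $\mathcal H_K=\operatorname{span}\{h_k:k<K^2\}$, with orthogonal projection $\Pi_K$. For $z=(x_0,\xi_0)$ put
$$W(z)f(x)=e^{2\pi i\xi_0(x-x_0/2)}f(x-x_0),\qquad R_\alpha z=(x_0\cos\alpha+\xi_0\sin\alpha,\ \xi_0\cos\alpha-x_0\sin\alpha).$$
We use the following standard properties (see [Fo]).

* **(P1)** For $\alpha\notin\pi\mathbb Z$, $\mathcal F_\alpha f(\xi)$ equals $|\sin\alpha|^{-1/2}\mathcal F[e^{i\pi x^2\cot\alpha}f](\xi/\sin\alpha)$ times a unimodular factor independent of $f$.
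* **(P2)** $\mathcal F_\alpha W(z)=W(R_\alpha z)\mathcal F_\alpha$ and $W(z)W(z')=e^{2\pi i[z,z']}W(z')W(z)$, where $[z,z']=\xi_0x_0'-x_0\xi_0'$. Also $\langle W(z)h_0,h_0\rangle=e^{-\pi|z|^2/2}$.
* **(P3)** For $f\in\mathcal H_K$ we have $\|f\|_{(\sigma)}\le K^\sigma\|f\|$, $\ \|\mathcal F_\alpha f-\mathcal F_\beta f\|\le K^2|\alpha-\beta|\,\|f\|$, and $\|x^\mu f^{(\nu)}\|\lesssim K^{\mu+\nu}\|f\|$. The last bound holds for the supremum with one more factor $K$.
* **(P4)** $\|f-\Pi_Kf\|\lesssim K^{-m}\sum_{\mu+\nu\le m}\|x^\mu f^{(\nu)}\|$ for each integer $m$.

It suffices to find linearly independent solutions of (1), as observed in [CHST]. Indeed, $|f\rangle\langle f|-|g\rangle\langle g|$ then has rank two and trace zero, so its two normalized eigenvectors in $\operatorname{span}(f,g)$ also solve (1).

Both constructions start from the same pair. Given a finite set $F$, choose $z$ so that the first coordinate of $R_\alpha z$ is nonzero for all $\alpha\in F$. Put $u_K=h_0$ and $v_K=\Pi_KW(\sqrt Kz)h_0$. By (P2) and (P4),
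$$1-\|v_K\|,\qquad \max_{\alpha\in F}\|\mathcal F_\alpha u_K\cdot\mathcal F_\alpha v_K\|_1,\qquad \sup_{|\zeta|\le1}|\langle W(\zeta)u_K,v_K\rangle|\quad\text{are negligible.}\tag{2}$$

Write $\Delta_\alpha(f,g)=\big\||\mathcal F_\alpha f|^2-|\mathcal F_\alpha g|^2\big\|_1$.

**Proposition II.1.** *There is an absolute integer $C_0$ such that the following holds for all large $K$. Let $E$ be a nonempty set of at most $K$ angles with $|\sin(\alpha-\beta)|\ge1/K$ for distinct $\alpha,\beta\in E$. Let $f,g\in\mathcal H_K$ be unit vectors with $\Delta_\alpha(f,g)\le\varepsilon$ on $E$, where $\varepsilon\ge1/K$. Then there are unit vectors $f^*,g^*\in\mathcal H_{K^{C_0}}$ with*
$$\Delta_\alpha(f^*,g^*)\le1/K\quad(\alpha\in E),\qquad \|f^*-f\|,\ \|g^*-g\|\le2|E|\sqrt\varepsilon .$$

*Proof.* Put $\eta=K^{-3}$, $L=K^5$ and $N=K^6$. Here "polynomial" means bounded by an absolute power of $K$.

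Fix $\alpha\in E$. By (P3), $\mathcal F_\alpha f$ and $\mathcal F_\alpha g$ are within $\eta$ of unit vectors $u_\alpha,v_\alpha$ that are supported in $[-L,L]$ and constant on the cells $[l/L,(l+1)/L)$. Let $e_\pm$ be the positive and negative parts of $|u_\alpha|^2-|v_\alpha|^2$. They have the same integral $\rho_\alpha\le\min(1,\varepsilon)$. Choose $\phi_\pm$ with $\phi_\pm'(x)=\int_{-\infty}^xe_\pm$, and let
$$S(y)=\operatorname{sgn}\sin2\pi y=\sum_{k\ne0}s_ke^{2\pi iky},\qquad |s_k|\le1/|k|.$$
For parameters $\lambda_\alpha\ge\Lambda\ge L$, define
$$p_\alpha=i\frac{u_\alpha}{|u_\alpha|}\sqrt{e_-}\;S(\lambda_\alpha x+\Lambda\phi_-),\qquad q_\alpha=i\frac{v_\alpha}{|v_\alpha|}\sqrt{e_+}\;S(\lambda_\alpha x+\Lambda\phi_+),$$
with $0/|0|=1$. Then $\|p_\alpha\|^2=\|q_\alpha\|^2=\rho_\alpha$, and almost everywhere
$$|u_\alpha+p_\alpha|=\max(|u_\alpha|,|v_\alpha|)=|v_\alpha+q_\alpha|.\tag{3}$$

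We next compute $\mathcal F_\theta p_\alpha$ for $\theta=\beta-\alpha$, $\beta\in E\setminus\{\alpha\}$. The argument of $S$ has derivative in $[\lambda_\alpha,2\lambda_\alpha]$ and covers at least one period on each cell. So truncating $S$ to $|k|\le N$ changes $p_\alpha$ by $O(\eta)$ in $L^2$.

Take one such $k$, and a cell $I$ on which $e_-$ has the value $e_I>0$. Note that $e_I\le L$. On $I$, the phase $k(\lambda_\alpha x+\Lambda\phi_-)$ agrees with a quadratic polynomial $\vartheta$ with $\vartheta''=\omega:=k\Lambda e_I$. Let $a=\mathbf 1_Ie^{i\pi x^2\cot\theta}$. Completing the square gives, up to a unimodular factor,
$$\mathcal F[ae^{2\pi i\vartheta}](\vartheta'(x))=|\omega|^{-1/2}\big(e^{-i\pi P^2/\omega}a\big)(x).$$
The variation of $a$ is $O(K)$, so $|\hat a(\xi)|\lesssim K/|\xi|$. Plancherel's theorem gives $\|e^{-i\pi P^2/\omega}a-a\|\lesssim K|\omega|^{-1/4}$. After multiplication by $\sqrt{e_I}$ this error is $O(K(L/\Lambda)^{1/4})$. There are at most $4L^2N$ pairs $(I,k)$, so a polynomial $\Lambda$ makes the total error at most $\eta$.

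The main term has modulus $|s_k|(|k|\Lambda)^{-1/2}$ on $\vartheta'(I)$. As $I$ varies, these intervals tile $k[\lambda_\alpha,\lambda_\alpha+\Lambda\rho_\alpha]$. By (P1), $\mathcal F_\theta p_\alpha$ is therefore within $O(\eta)$ of a sum over $0<|k|\le N$ of functions with moduli
$$|s_k|\,(\Lambda|k\sin\theta|)^{-1/2}\,\mathbf 1_{k\sin\theta\,[\lambda_\alpha,\lambda_\alpha+\Lambda\rho_\alpha]}.\tag{4}$$
The same statement, with the same moduli, holds for $q_\alpha$.

Choose the numbers $\lambda_\alpha\ge3KN\Lambda$ one at a time so that, for each $\beta\in E$, the points $0$ and $k\lambda_\alpha\sin(\beta-\alpha)$, for $\alpha\neq\beta$ and $0<|k|\le N$, are $3N\Lambda$-separated. Each choice has to avoid at most $4K^2N^2$ intervals of length at most $6KN\Lambda$, so all $\lambda_\alpha$ can be polynomial. For fixed $\beta$, the intervals in (4) are now disjoint from each other and from $[-L,L]$.

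Put $\tilde f=f+\sum_\alpha\mathcal F_{-\alpha}p_\alpha$ and $\tilde g=g+\sum_\alpha\mathcal F_{-\alpha}q_\alpha$. By (3) and (4),
$$\big\||\mathcal F_\beta\tilde f|-|\mathcal F_\beta\tilde g|\big\|=O(K^{-2})\quad(\beta\in E),\qquad \|\tilde f\|,\|\tilde g\|\ge1-O(K^{-2}).\tag{5}$$
The functions $p_\alpha,q_\alpha$ have polynomial support and polynomial variation. Mollifying and using (P4), we see that they are within $\eta$ of $\mathcal H_{K^{C_0}}$ for an absolute $C_0$. Thus (5) also holds for the projections of $\tilde f,\tilde g$ on this space. Let $f^*,g^*$ be these projections, normalized. Both conclusions follow from the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. ∎

### B. Application to the generalized Pauli problem

*Proof of part 1.* Let $F$ be a nonempty finite set, let $D=16C_0+9$, and let $m_1$ be a large integer. Define
$$m_{j+1}=m_j^D,\qquad K_j=m_j^8,\qquad E_1=F,\qquad E_{j+1}=E_j+\{l/m_{j+1}:0\le l<m_j\}.$$
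By induction, $E_j$ is $1/m_j$-separated, $|E_j|\le m_j$, and $|E_{j+1}|\le m_j^2$.

We construct unit vectors $f_j,g_j\in\mathcal H_{K_j^{C_0}}$ with $\Delta_\alpha(f_j,g_j)\le1/K_j$ on $E_j$. By (2), we may take for $f_1,g_1$ the normalizations of $u_{K_1}\pm v_{K_1}$. These are almost orthogonal. Given $f_j,g_j$, property (P3) shows that on $E_{j+1}$
$$\Delta_\alpha(f_j,g_j)\le K_j^{-1}+4K_j^{2C_0}m_j^{1-D}=5/K_j .$$
Proposition II.1 with $K=K_{j+1}$ gives $f_{j+1},g_{j+1}$ within $5m_j^{-2}$ of $f_j,g_j$.

For large $m_1$, the sequences converge to linearly independent vectors $f,g$. They satisfy (1) on the increasing union $\bigcup E_j$, and by continuity on its closure
$$\mathcal A=F+\mathcal C,\qquad \mathcal C=\Big\{\sum_{j\ge1}l_j/m_{j+1}:\ 0\le l_j<m_j\Big\}.$$
This is a Cantor set. Give $\mathcal C$ the measure for which the digits $l_j$ are independent and uniform. The cylinders obtained by fixing $l_1,\dots,l_j$ have mass at most $1/m_j$, diameter less than $1/m_{j+1}$, and $1/m_{j+1}$-separated left endpoints. An interval of length $r\in[1/m_{j+2},1/m_{j+1})$ thus has mass at most $3/m_j\le3r^{1/D^2}$. The mass distribution principle gives $\dim_H\mathcal A\ge D^{-2}$. ∎

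## III. The Pauli problem for regular states

### A. Correcting the intensity at a nearby angle

We now work with pairs $w=(u,v)$. Put $\Phi(u,v)=\operatorname{Re}(\bar uv)$ and $\Phi_\alpha[w]=\Phi(\mathcal F_\alpha w)$. Then $f=u+v$ and $g=u-v$ satisfy (1) exactly when $\Phi_\alpha[w]=0$ on $\mathcal A$. With $(u_\alpha,v_\alpha)=\mathcal F_\alpha w$, define also
$$\Phi^s_\alpha[w](x)=\tfrac12\big(u_\alpha(x-s)\overline{v_\alpha(x)}+v_\alpha(x-s)\overline{u_\alpha(x)}\big),$$
$$A[w](z)=\tfrac12\big(\langle W(z)u,v\rangle+\langle W(z)v,u\rangle\big),\qquad \ell_K(w)=\sup_{|z|\le1/K}|A[w](z)|.$$
Thus $\Phi_\alpha^0=\Phi_\alpha$, and by (P2)
$$A[w](z)=\int e^{2\pi ir(x-s/2)}\Phi^s_\alpha[w](x)\,dx\qquad\text{when }R_\alpha z=(s,r).\tag{6}$$

The next two lemmas are proved in the Appendix.

**Lemma III.1.** *Let $\Omega=\{w\in\mathbb C^2:|\Phi(w)|<1\}$. There is a smooth map $\mathcal N:\Omega\times\mathbb T\to\mathbb C^2$ with*
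$$\Phi(w+\mathcal N(w,y))=0,\qquad\int_{\mathbb T}\mathcal N(w,y)\,dy=0,\qquad|\partial_w^\mu\partial_y^\nu\mathcal N|\le C_{\mu,\nu}(1+|w|)^{|\mu|}.$$

**Lemma III.2.** *Let $K$ be large in terms of $M$, and let $w\in\mathcal H_K^2$ with $\|w\|\le K$. There is $w^*\in\mathcal H_{K^3}^2$ with $\|w^*-w\|\le K\ell_K(w)^{1/4}$ and $\ell_{K^3}(w^*)\le K^{-M}$.*

A rational angle is the argument of a nonzero Gaussian integer. Its *height* is the least modulus of such an integer. If $\beta,\beta'$ have heights $H,H'$, then
$$HH'\sin(\beta-\beta')\in\mathbb Z.\tag{7}$$

**Proposition III.3.** *For each $n$ there is a positive integer $C_n$ with the following property. Let $b,M$ be positive integers, let $K$ be large in terms of $n,b,M$, and put $\delta=K^{-b}$, $K^*=K^{C_n+b}$. Let $E$ be a nonempty set of at most $n$ rational angles of height at most $K$. Let $\alpha$ satisfy $|\sin(\beta-\alpha)|\ge\delta$ for all $\beta\in E$. Suppose that*
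$$w\in\mathcal H_K^2,\qquad\|w\|\le K,\qquad\|\Phi_\alpha[w]\|_1\le K^5\delta .$$
*Then there is $w^*\in\mathcal H_{K^*}^2$ such that*
$$\|w^*-w\|\le K^{C_n}\sqrt\delta,\qquad\|\Phi_\alpha[w^*]\|_1\le K^{C_n}\ell_K(w)+K^{-M},$$
$$\ell_{K^*}(w^*)\le\ell_K(w)+K^{-M},\qquad\|\Phi_\beta[w^*]\|_1\le\|\Phi_\beta[w]\|_1+K^{-M}\quad(\beta\in E).$$

It is essential that $C_n$ does not depend on $b$ or $M$.

*Proof.* Exponents denoted by $C$ depend only on $n$, and $C_n$ is any integer sufficiently larger than all of them. Implied constants may also depend on $b$ and on orders of differentiation or decay. We may assume $|E|=n$. Replacing $w$ by $\mathcal F_\alpha w$, we move $\alpha$ to $0$ and $E$ to angles $\beta_1,\dots,\beta_n$. Relation (7) persists with the original heights $H_j$. Write $\ell=\ell_K(w)$ and $\tau=K^4\sqrt\delta$.

Call a function or pair $p$ *tame* if
$$\sup|x^\mu p^{(\nu)}|\lesssim K^{C(1+\mu+\nu)}\delta^{-\nu}\qquad\text{for all }\mu,\nu.$$
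Tameness is preserved by products, by sums of $K^C$ terms, and by $W(x_0,\xi_0)$ when $|x_0|\le K^C$ and $|\xi_0|\le K^C/\delta$.

Call a pair $\mathbf p$ a *block* if $\mathbf p/\tau$ is tame, $\mathbf p$ is supported in $[-K^C,K^C]$, and $\|\Phi^s_{\beta_j}[\mathbf p]\|_1$ is negligible, uniformly in $j$ and $|s|\le1/K^*$. The last condition is invariant under every $W(z)$ and under multiplying the components by bounded real constants. It holds trivially for $(p,0)$, $(0,p)$ and $(p,\pm ip)$.

By (P3), $w$ is tame. Let $e=\Phi(w)$. The function $e(\cdot/\sqrt2)$ lies in $\mathcal H_{2K}$, and its Hermite coefficients are $O(\|e\|_1)$ because the $h_k$ are uniformly bounded. Its norm is thus $O(K^6\delta)$. By (P3), $\sup|e|<\tau^2$, and $\int_{|r|\ge K^2}|\hat e|$ is negligible.

**Step 1. A way to produce blocks.** Fix smooth, even, nonnegative functions $\varphi,\psi$ on $\mathbb T$, with mean $1$ and disjoint supports, such that
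$$\varphi*\psi(y)\ge1\qquad\text{when }\operatorname{dist}(y,\mathbb Z)\ge1/(20n).\tag{8}$$
For this, concentrate $\varphi$ near $0$ and let $\psi$ equal its maximum outside a small neighbourhood of $0$.

Let $N_j$ be the least integer with $N_jH_j|\sin\beta_j|\ge1$. Put $z_j=N_jH_j(-\sin\beta_j,\cos\beta_j)$ and let $a_j$ be its first coordinate. Then
$$1\le|a_j|\le2K,\qquad|z_j|\le2K/\delta,\qquad[z_i,z_j]\in\mathbb Z .$$
Let $\lambda_1,\dots,\lambda_n\in[1,K^C]$ have integer products $\lambda_i\lambda_j$. The operators $W(\lambda_jz_j)$ then commute. For $\kappa\in\mathbb Z^n$ put
$$W_\kappa=\prod_jW(\kappa_j\lambda_jz_j),\quad x_\kappa=\sum_j\kappa_j\lambda_ja_j,\quad\varphi_\kappa=\prod_j\hat\varphi(\kappa_j),\quad\psi_\kappa=\prod_j\hat\psi(\kappa_j),$$
and for $t\in\mathbb T^n$ put
$$T_{\lambda,t}(p,q)=\sum_{|\kappa|_\infty\le K}e^{2\pi i\kappa\cdot t}\,(\varphi_\kappa W_\kappa p,\ \psi_\kappa W_\kappa q).$$

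If $(p,q)/\tau$ is tame and supported in $[-K^C,K^C]$, then $T_{\lambda,t}(p,q)$ is a block. To see this, extend the sum to all $\kappa$, which makes a negligible change. The operator acting on $p$ becomes the product of the commuting operators
$$\mathcal F_{-\beta_j}\,\varphi(\lambda_j|z_j|x+t_j)\,\mathcal F_{\beta_j},$$
and likewise for $q$ with $\psi$. Putting the $j$-th factor on the left, we see that the $\mathcal F_{\beta_j}$-transforms of the two components have supports at distance at least $K^{-C}\delta>1/K^*$.

**Step 2. Writing the error with blocks.** Set
$$\mathfrak m(r)=\sum_{l=1}^{4K^8}\ \prod_{j=1}^n(\varphi*\psi)(\sqrt l\,a_jr).$$
We claim that $\mathfrak m(r)\ge1$ for $1/(2K)\le|r|\le2K^2$. For each $j$, the numbers $\lambda\in[K^4,2K^4]$ with $\operatorname{dist}(\lambda a_jr,\mathbb Z)<1/(10n)$ form a proportion at most $2/(5n)$. So some $\lambda$ avoids all these sets. There is a $\sqrt l$ within $K^{-4}$ of it, and $|a_jr|\le4K^3$. The claim follows from (8).

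Take a smooth even cutoff $0\le\omega\le1$, supported in that range, equal to $1$ for $1/K\le|r|\le K^2$, and with $|\omega^{(\nu)}|\lesssim K^\nu$. Define the real function $e_1$ by $\hat e_1=\omega\hat e/\mathfrak m$. Since $|\hat e_1^{(\nu)}|\lesssim K^{C(1+\nu)}\delta$, the function $e_1/\delta$ is tame. Let $\chi$ be a tame cutoff, supported in $[-K^C,K^C]$ and equal to $1$ on an interval outside which $w,e,e_1$ are negligible.

Consider the blocks
$$(2K+1)^{-n/2}\,T_{\lambda,t}(\tau\chi,\ \chi e_1/\tau),$$
where $\lambda=(\sqrt l,\dots,\sqrt l)$, $1\le l\le4K^8$, and $t\in\big(\tfrac1{2K+1}\mathbb Z/\mathbb Z\big)^n$. List them as $(p_i,q_i)$. There are at most $K^C$ of them. Summation over $t$ removes the terms with $\kappa\ne\kappa'$, so
$$\sum_i\Phi(p_i,q_i)=\sum_l\sum_{|\kappa|_\infty\le K}\varphi_\kappa\psi_\kappa\,(\chi^2e_1)(x-\sqrt l\,\kappa\cdot a).$$
Dropping $\chi$ and the restriction on $\kappa$ makes a negligible change and gives the function with Fourier transform $\mathfrak m\hat e_1=\omega\hat e$. By (6), $|\hat e|\le\ell$ on $[-1/K,1/K]$. Hence
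$$\Big\|\sum_i\Phi(p_i,q_i)-e\Big\|_\infty\le\ell+\text{negligible}.\tag{9}$$

**Step 3. Moving the error away from $w$.** Introduce a variable $y\in\mathbb T$ and put
$$\mathbf b(x,y)=\tau\chi(x)\,\mathcal N(w(x)/\tau,y)=\sum_{k\neq0}\mathbf b_k(x)e^{2\pi iky}.$$
By Lemma III.1 and the chain rule, $|\partial_x^\nu\partial_y^m\mathcal N(w/\tau,y)|\lesssim K^{5\nu}\delta^{-\nu}$. So $|k|^m\mathbf b_k/\tau$ is tame for every $m$, uniformly in $k$, and the terms with $|k|>K$ are negligible. Moreover
$$\Phi(\chi w+\mathbf b)=0,\qquad\sum_{k\neq0}\Phi(\mathbf b_k)=-\chi^2e,\tag{10}$$
the second identity being the mean in $y$ of the first.

Choose an integer $Y\le K^C$ such that $\chi$ and all $(p_i,q_i)$ are supported in $[-Y,Y]$. From now on take $\lambda_j=YK^{4j}$. The points $x_\kappa$, $|\kappa|_\infty\le K$, are then $10Y$-separated. For $0<|k|\le K$ put
$$\mathbf c_k=T_{\lambda,0}\mathbf b_k-\mathbf b_k.$$
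Since $\varphi_0=\psi_0=1$, this is the sum of the terms with $\kappa\neq0$. Their supports are disjoint, so
$$\Phi(\mathbf c_k)=\sum_{0<|\kappa|_\infty\le K}\varphi_\kappa\psi_\kappa\,\Phi(\mathbf b_k)(x-x_\kappa).$$
Continue the list with $\mathbf c_{K+1},\mathbf c_{K+2},\dots$ by enumerating the blocks $(\varphi_\kappa p_i,\psi_\kappa q_i)(\cdot-x_\kappa)$, for all $i$ and $0<|\kappa|_\infty\le K$. All the $\mathbf c_k$ vanish for $|x|<9Y$. Write
$$\mathbf c_k=(c_k^1,c_k^2),\qquad\sum_k\overline{c_k^1}\,c_k^2=\gamma+i\gamma_1,$$
with $\gamma,\gamma_1$ real. Then $\gamma/\tau^2$ and $\gamma_1/\tau^2$ are tame, and (9) and (10) give
$$\|\gamma\|_\infty\le K^C\ell+\text{negligible}.\tag{11}$$

Take tame cutoffs $\chi_1,\chi_2$ supported in $2Y\le|x|\le K^C$, with $\chi_1=1$ on the supports of the $\mathbf c_k$ and $\chi_2=1$ on that of $\chi_1$. Let $p_\pm=\tau\chi_1\pm\gamma_1/(4\tau)$, and append the blocks $(p_+,-ip_+)$ and $(p_-,ip_-)$ to the list. Since $p_+^2-p_-^2=\gamma_1$, the completed list satisfies
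$$\sum_k\overline{c_k^1}\,c_k^2=\gamma .\tag{12}$$
Its indices satisfy $0<|k|\le D$ for some $D\le K^C$.

**Step 4. Cancelling the error for every $y$.** Let $(c^1,c^2)=\sum_k\mathbf c_ke^{2\pi iky}$ and $\mathsf e=e^{2\pi i(4D)y}$. Define
$$U=c^1+\tau\chi_2\mathsf e,$$
$$V=\tau^{-1}\big(c^2\bar{\mathsf e}-\overline{c^2}\,\mathsf e\big)U=c^2-\overline{c^2}\,\mathsf e^2+\tau^{-1}c^1c^2\bar{\mathsf e}-\tau^{-1}c^1\overline{c^2}\,\mathsf e .$$
As $V$ is a purely imaginary multiple of $U$, we have $\Phi(U,V)=0$. The last three terms of $V$ have $y$-frequencies in $[7D,9D]$, $[-6D,-2D]$ and $[2D,6D]$. By (12), the coefficient of $V$ at frequency $4D$ is $-\gamma/\tau$. Put
$$\mathbf d(x,y)=\sum_{0<|k|\le K}\mathbf b_ke^{2\pi iky}+(U,\ V+\gamma\mathsf e/\tau)=\sum_{0<|k|\le9D}\mathbf d_k(x)e^{2\pi iky}.$$

Every $\mathbf d_k$ is a block:

* for $0<|k|\le K$ it is $T_{\lambda,0}\mathbf b_k$;
* for $K<k\le D$ it is $\mathbf c_k$;
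* for $k=4D$ it is $(\tau\chi_2,0)$;
* for every other $k$ its first component is zero.

The pairs $\chi w+\mathbf b$ and $(U,V)$ have disjoint supports in $x$, and $\Phi$ vanishes on both. Their sum differs from $w+\mathbf d$ by $(0,\gamma\mathsf e/\tau)$ and negligible terms. Since $|U|\le K^C\tau$, (11) gives
$$\int\sup_y|\Phi(w(x)+\mathbf d(x,y))|\,dx\le K^C\ell+\text{negligible}.\tag{13}$$

**Step 5. Separating the blocks at the other angles.** Put
$$\tilde w(x)=w(x)+\mathbf d(x,\Lambda x)=w+\sum_kW(0,k\Lambda)\mathbf d_k .$$
Since $|\sin\beta_j|\ge\delta$, a tame function $p$ satisfies
$$\|x^m\mathcal F_{\beta_j}p\|=\|Q_{\beta_j}^mp\|\lesssim K^{C(1+m)}(|\sin\beta_j|/\delta)^m .$$
We can thus choose $\Lambda=K^C/\delta$ so that $\mathcal F_{\beta_j}w$ and all $\mathcal F_{\beta_j}\mathbf d_k$ have negligible $L^2$ norm outside $|x|\le\Lambda|\sin\beta_j|/4$. At the angle $\beta_j$, the operator $W(0,k\Lambda)$ translates by $k\Lambda\sin\beta_j$. So the cross terms in $\Phi^s_{\beta_j}[\tilde w]$ are negligible. As the $\mathbf d_k$ are blocks,
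$$\big\|\Phi^s_{\beta_j}[\tilde w]-\Phi^s_{\beta_j}[w]\big\|_1\ \text{ is negligible for }|s|\le1/K^*.\tag{14}$$

Finally, $\|\tilde w-w\|\le K^C\tau$ and $\|x^\mu\tilde w^{(\nu)}\|\lesssim K^C(K^C/\delta)^{\mu+\nu}$. By (P4), $w^*=\Pi_{K^*}\tilde w$ differs negligibly from $\tilde w$, and $\|w^*-w\|\le\|\tilde w-w\|$. The remaining conclusions follow from (13), (14) and (6). ∎

### B. Non-uniqueness below the exponent $1/2$

*Proof of part 2.* Call $(E,K,w)$ an *$M$-configuration* if $E$ is a finite set of rational angles of height at most $K$, $w\in\mathcal H_K^2$, $\|w\|\le K$, and
$$\ell_K(w)\le K^{-M},\qquad\|\Phi_\beta[w]\|_1\le K^{-M}\quad(\beta\in E).$$
For $n=|E|\ge2$ put
$$\sigma_n=\tfrac12-\tfrac1n,\qquad b=n(2C_n+1),\qquad B=C_n+b,\qquad M_n=12B^n+16.$$
Distances at this stage are measured in $\Sigma^{\sigma_n}$. By (P3), one application of Proposition III.3 moves $w$ by at most
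$$K^{C_n-b/2+B\sigma_n}\le K^{2C_n-b/n}=1/K.$$

*(a) Raising the accuracy.* Let $K$ be large in terms of $n$ and $M$. We show that any $M_n$-configuration $(E,K,w)$ is within $(n+1)/K$ of an $M$-configuration $(E,K^{3B^n},w^*)$.

Fix a large accuracy exponent $M'$ and apply Lemma III.2. This moves $w$ by at most $K^{-3B^n-3}$ in $L^2$, hence by at most $1/K$ in $\Sigma^{\sigma_n}$. Afterwards $\|\Phi_\beta\|_1\le K^{-3B^n}$ on $E$.

Now, for $i=1,\dots,n$, apply Proposition III.3 with parameter $K_i=K^{3B^{i-1}}$, correcting the $i$-th angle and preserving the others. The separation hypothesis follows from (7). The smallness hypothesis holds because $K_i^{-b}\ge K^{-3B^n}$ and each earlier step adds at most $K^{-M'}$ to the error. At the end, $\ell$ and all the errors are at most $3nK^{3B^n-M'}$. This is enough when $M'$ is large.

This operation can first be repeated any number of times with $M=M_n$, and the costs sum geometrically. So there is a threshold $K(n)$ with the following property. For every $M$, an $M_n$-configuration with $K\ge K(n)$ is within $2(n+1)/K$ of $M$-configurations on the same set $E$ whose parameter is arbitrarily large.

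*(b) Adding an angle.* Take an $M$-configuration with $M$ and then $K$ sufficiently large. Let $\beta\in E$ be the argument of a Gaussian integer $\zeta$ with $|\zeta|\le K$. Let $\alpha$ be the argument of $\zeta(K^b-1+i)$. Its height is at most $K^B$, and with $\delta=K^{-b}$,
$$\delta\le\sin(\alpha-\beta)\le\alpha-\beta\le2\delta .$$
For the other $\beta'\in E$, (7) gives $|\sin(\alpha-\beta')|\ge K^{-2}-2\delta\ge\delta$. By (P3), $\|\Phi_\alpha[w]\|_1\le K^{-M}+4K^4\delta\le K^5\delta$. Proposition III.3 therefore gives an $M_{n+1}$-configuration $(E\cup\{\alpha\},K^B,w^*)$ within $1/K$.

*(c) Passing to the limit.* We may assume that the given set $F$ has $n_0\ge2$ elements. By (2), $(F,K,(u_K,v_K))$ is an $M_{n_0}$-configuration for large $K$, and $u_K,v_K$ are almost orthonormal. Alternating (a) and (b), we obtain $M_n$-configurations with sets $E_n$ of size $n$, pairs $w_n$, and parameters at least $\max(K(n),100^n)$. They satisfy
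$$\|w_{n+1}-w_n\|_{(\sigma_n)}\le(2n+3)\,100^{-n}.$$
We arrange that each angle serves as $\beta$ in (b) infinitely often.

The angle added at stage $n$ is within $100^{-n}$ of $\beta$. So $\mathcal A=\overline{\bigcup E_n}$ has no isolated point. It also lies within $2\cdot100^{-n}$ of $E_n$, so it has measure zero and is a Cantor set.

The pairs $w_n$ converge in every $\Sigma^\sigma$, $\sigma<1/2$, to a linearly independent pair $(u,v)$. We have $\Phi_\alpha[u,v]=0$ on $\bigcup E_n$, and hence on $\mathcal A$. Take $f=u+v$ and $g=u-v$. ∎

### C. Uniqueness above the exponent $1/2$

**Lemma III.4.** *Let $f,g\in\Sigma^\sigma$, $\sigma>1/2$, and let $I$ be a nonempty open interval. Suppose that for infinitely many $\alpha$ there is $c_\alpha$ with $|c_\alpha|=1$ and $\mathcal F_\alpha(g-c_\alpha f)=0$ on $I$. Then $f$ and $g$ are linearly dependent.*

*Proof.* For $|\zeta|<1$ define $\mathcal M_\zeta h_k=\zeta^kh_k$. This is a contraction of $\Sigma^\sigma$, so $\zeta\mapsto\mathcal M_\zeta f(x)$ is bounded and holomorphic by the Sobolev embedding. By Mehler's formula, $\mathcal M_\zeta$ has kernel
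$$\sqrt{\frac2{1-\zeta^2}}\ \exp\Big(-\frac\pi2\,\frac{1+\zeta}{1-\zeta}(x-y)^2-\frac\pi2\,\frac{1-\zeta}{1+\zeta}(x+y)^2\Big).$$
Fix $x,x'\in I$, at distance at least $\rho>0$ from the complement of $I$, and put
$$J(\zeta)=\mathcal M_\zeta f(x)\,\mathcal M_\zeta g(x')-\mathcal M_\zeta g(x)\,\mathcal M_\zeta f(x').$$
This function is unchanged when $g$ is replaced by $g-c_\alpha f$.

For $\zeta=re^{is}$ with $|s|\le1-r$, we have $\operatorname{Re}\frac{1+\zeta}{1-\zeta}\ge\frac1{4(1-r)}$ and $\operatorname{Re}\frac{1-\zeta}{1+\zeta}>0$. Since $\mathcal M_{\zeta e^{-i\alpha}}=\mathcal M_\zeta\mathcal F_\alpha$, the Cauchy–Schwarz inequality gives, for each of the given angles,
$$|J(\zeta e^{-i\alpha})|\le C(1-r)^{-1/2}e^{-\pi\rho^2/(8(1-r))}\le e^{-\rho^2/(4(1-r))}$$
when $r$ is close to $1$. Any $m$ of the angles give disjoint arcs of angular length $2(1-r)$ for $r$ close to $1$. Hence
$$\limsup_{r\to1}\int_0^{2\pi}\log|J(re^{is})|\,ds\le2\pi\log^+\|J\|_\infty-m\rho^2/2 .$$
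Unless $J\equiv0$, these integrals are finite and nondecreasing in $r$, by Jensen's formula. As $m$ is arbitrary, $J\equiv0$.

The entire functions $\mathcal M_{1/2}f$ and $\mathcal M_{1/2}g$ are therefore dependent on $I$, and so everywhere. The lemma follows because $\mathcal M_{1/2}$ is injective. ∎

*Proof of part 3.* We may assume $\sigma<1$ and $f\ne0$. Write $u=\mathcal F_\alpha f$ and $v=\mathcal F_\alpha g$. For real $a$ with $a'\in C_c^\infty$, the continuity equation reads
$$\frac{d}{d\alpha}\int a|u|^2=\frac1{2\pi}\big\langle\operatorname{Im}(\bar uu'),a'\big\rangle .$$
It holds for finite Hermite sums. It extends to $\Sigma^\sigma$, with a right-hand side continuous in $\alpha$, because that side is a continuous quadratic form on $H^{1/2}$.

Let $\alpha$ be a non-isolated point of $\mathcal A$. The $C^1$ function $\int a(|u|^2-|v|^2)$ vanishes on $\mathcal A$, so its derivative vanishes at $\alpha$. Thus $\bar uu'$ and $\bar vv'$ have the same imaginary part. Their real parts agree because $|u|=|v|$.

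Now $H^\sigma_{\rm loc}$ is an algebra of continuous functions, it contains the inverses of its nonvanishing elements, and it acts by multiplication on $H^{\sigma-1}_{\rm loc}$. On an interval where $u\neq0$ we may therefore divide by $|u|^2=|v|^2$. This gives $u'/u=v'/v$, so $v/u$ is a unimodular constant there.

We can choose this interval with rational endpoints. Since $\mathcal A$ has uncountably many non-isolated points, one interval serves for infinitely many angles. Lemma III.4 gives $g=cf$, and $|c|=1$ because $\|f\|=\|g\|$. ∎

**Remark.** The case $\sigma=1/2$ and the best value of $d$ remain open here. The Cantor sets of parts 1 and 2 are different, and we claim no positive dimension for the second.

## Appendix: The two auxiliary lemmas

*Proof of Lemma III.1.* For $w=(u,v)$ use the coordinates $X=u+v$, $Y=u-v$, so that $4\Phi=|X|^2-|Y|^2$.

Suppose first that $w\in\Omega$ and $|w|>2$. Then $|X|$ and $|Y|$ are comparable to $|w|$, and $t=|X|-|Y|$ satisfies $|tY|\le4$. With $\mathsf e=e^{2\pi iy}$, let $\Gamma(w,y)$ have coordinates
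$$X^*=\frac X{|X|}(|Y|+\mathsf e)(1+t\bar{\mathsf e}),\qquad Y^*=\frac Y{|Y|}(|Y|+\mathsf e)(1+t\mathsf e).$$
Then $|X^*|=|Y^*|$, and
$$X^*-X=\frac X{|X|}\big(\mathsf e+t|Y|\bar{\mathsf e}\big),\qquad Y^*-Y=\frac Y{|Y|}\big((1+t|Y|)\mathsf e+t\mathsf e^2\big).$$
So $\Gamma-w$ is a trigonometric polynomial with mean zero and bounded coefficients. These coefficients are sums of smooth homogeneous functions of degree at most $2$, so their derivatives are $O(|w|)$.

To cover small $w$, take smooth $a_1,a_2,a_3\ge0$ on $\mathbb T$ with mean $1$ and disjoint supports. Take smooth cutoffs $\rho_1,\rho_2$ with $\rho_1=1$ for $|w|\le5$, $\rho_1=0$ for $|w|\ge6$, $\rho_2=1$ for $|w|\le3$, and $\rho_2=0$ for $|w|\ge4$. Put $\vartheta(y)=\int_0^y(1-\rho_1+\rho_1a_3)$, so that $\vartheta(y+1)=\vartheta(y)+1$, and define
$$w+\mathcal N(w,y)=(1-\rho_2)\,\vartheta'(y)\,\Gamma(w,\vartheta(y))+\rho_2\,\big(a_1(y)u,\ a_2(y)v\big).$$
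The right-hand side has mean $w$. The form $\Phi$ vanishes on each summand, and the summands have disjoint supports in $y$ whenever $\rho_2\neq0$. For $|w|\ge6$ we recover $\Gamma$, and for $|w|\le6$ all derivatives are bounded. ∎

*Proof of Lemma III.2.* Let $L=M+3$, $\ell=\ell_K(w)\le K^2$, and
$$G(\zeta)=e^{\pi|\zeta|^2/(2K^2)}A[w](\zeta/K).$$
On the unit disc, $G=O(\ell)$, and each derivative of $G$ is $O(K^2)$ by (P3). The interpolation inequality $\|G\|_{C^L}^2\lesssim\|G\|_{C^0}\|G\|_{C^{2L}}$ gives $\|G\|_{C^L}\lesssim K\sqrt\ell$.

Let $\zeta_j$ run over $\{1,\dots,L\}^2$. Inverting a fixed tensor product of Vandermonde matrices, we find $c_j=O(K\sqrt\ell)$ such that all derivatives of order less than $L$ of
$$H(\zeta)=G(\zeta/K)+\sum_jc_je^{2\pi i[\zeta,\zeta_j]}$$
vanish at $0$. Since $G(-\zeta)=\overline{G(\zeta)}$, we may replace the $c_j$ by their real parts. Put
$$\tilde w=w+\sum_j|c_j|^{1/2}\,(1,\operatorname{sgn}c_j)\,W(K^2\zeta_j)h_0 .$$
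For $|z|\le1$, the cross terms in $A[\tilde w](z)$ are negligible, by (P2) between two Gaussians and by (P3) between a Gaussian and $w$. The other terms add up to $e^{-\pi|z|^2/2}H(K^2z)$, which is $O(K^{2-L})$ for $|z|\le K^{-3}$.

Let $w^*=\Pi_{K^3}\tilde w$. By (P4) it differs negligibly from $\tilde w$, and $\|w^*-w\|\le\|\tilde w-w\|\lesssim K^{1/2}\ell^{1/4}$. ∎
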